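\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Generic Well-Posedness for a Class of Nonconvex Backward Stochastic Control Systems Associated with L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of optimal controls for nonlinear vector-valued backward stochastic differential equations with random coefficients, driven by a Brownian motion and Teugels martingales. The generator and the running cost have bounded, locally uniformly continuous derivatives in the state $(y,z)$, the cost is coercive in the control, and the Hamiltonian has a uniformly strict minimizer which is Lipschitz in the state. No convexity in the state, monotonicity or smallness is assumed. We prove that for a dense $G_\delta$ set of terminal values in $L^2$ there is a unique optimal control on the given filtered space, and that every minimizing sequence converges to it. Any terminal value can be moved into this set by changing it on an event of arbitrarily small probability. Examples show that existence can fail on a dense set, and on an open set if the condition on the minimizer is dropped. For linear systems with smooth coercive costs of quadratic growth, strongly convex in the control only, well-posedness is equivalent to Fr\'echet differentiability of the value function.
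\end{abstract}

\section{Introduction}

Since the work of Pardoux and Peng \cite{PP}, a backward stochastic differential equation (BSDE) has been regarded as a dynamical system that can be controlled in its own right. Maximum principles for such systems were given by Dokuchaev and Zhou \cite{DZ} and by S.~Bahlali \cite{SB}. Nualart and Schoutens \cite{NS1,NS2} introduced BSDEs driven by the Teugels martingales of a L\'evy process, and an independent Brownian motion was added in \cite{BEE}. For the corresponding control problem, Tang and Zhang \cite{TZ} proved a necessary condition of optimality and, under convexity, a sufficient one. They obtained the existence of an optimal control in the backward linear-quadratic (BLQ) case.

Beyond that case, the existence theorems known to us are of two kinds. The first kind works on the given probability space and needs a linear equation and a convex cost functional. Examples are \cite{LZ,SW} for BLQ problems, Bahlali, Gherbal and Mezerdi \cite{BGM1}, and Meng, Shen and Shi \cite{MSS}, who solve the stochastic Hamilton system under monotonicity conditions. The second kind uses tightness and changes the probability space. In \cite{BGM2,BKMT} the generator may not depend on the martingale integrand $z$. Buckdahn, Labed, Rainer and Tamer \cite{BLRT} allow such dependence for a scalar Markovian equation, under a convexity condition that involves $z$.

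The obstacle is that $z$ has no compactness along a minimizing sequence. We will see that this obstacle is real. For a smooth system with a convex cost, whose only nonlinearity is in $z$, optimal controls can fail to exist for a dense set of terminal values, even in the weak and relaxed sense.

Our main result, Theorem \ref{thm:main}, shows that this failure is exceptional. Suppose that the generator and the running cost have bounded, locally uniformly continuous derivatives in $(y,z)$, that the cost is coercive in the control, and that the Hamiltonian has a uniformly strict minimizer which is Lipschitz in $(y,z)$ (Assumptions \ref{ass1} and \ref{ass2}). Then, for a dense $G_\delta$ set of terminal values, there is a unique optimal control adapted to the given filtration, and all minimizing sequences converge to it. For these terminal values the fully coupled nonlinear Hamilton system is solvable, on an arbitrary horizon and with no monotonicity condition. Every terminal value agrees with one of them outside an event of arbitrarily small probability. Without the hypothesis on the minimizer, the adjoint processes of minimizing sequences still converge for generic terminal values (Theorem \ref{thm:adj}).

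Generic existence has a long history in optimization and deterministic control; see \cite{Bi,EL,IZ}. The usual approach either perturbs the cost or differentiates the value function with respect to a parameter. Here the system and the cost are fixed, and differentiation with respect to the terminal value identifies the adjoint process $k$ only at time $T$. To go back in time one would need backward uniqueness for the Hamilton system. For a nonlinear generator, even a smooth one, the Lipschitz constant of that system is of order $|k(t)|$ and is in general unbounded.

We proceed differently. We change the terminal value by a large amount on a rare event that is decided immediately after a given time $t$. On nearly optimal controls this adds to the cost, to leading order, a constant and a prescribed linear functional of $k(t)$. Thus the terminal value alone can select the adjoint process at every time. A covering argument modelled on Preiss and Zaj\'{\i}\v{c}ek \cite{PZ} turns this into strong convergence. With infinitely many Teugels martingales the adjoint has only second moments a priori, so we must also exclude concentration of the controls. For this we use Ekeland's principle \cite{Ek}, in the spirit of Lau's theorem on nearest points \cite{Lau}.

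Section 2 fixes notation and collects estimates for BSDEs and linear stochastic differential equations. Section 3 states the problem and proves a duality formula and an asymptotic minimum condition. The main theorems are proved in Section 4, and Section 5 contains the two counterexamples. Section 6 treats linear systems with nonconvex costs of quadratic growth. A nonlinear generator combined with a running cost of quadratic growth in the state, which \cite{TZ} allows, is not covered by our theorems.

\section{Notation and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $L$ be an independent real L\'evy process whose L\'evy measure integrates $e^{\lambda|x|}1_{\{|x|>1\}}$ for some $\lambda>0$. The filtration $\{\F_t\}_{0\le t\le T}$ is the usual augmentation of the one generated by $(W,L)$. In particular $\F_0$ is trivial and each $L^1(\F_t)$ is separable.

We list $W^1,\dots,W^d$ and the Teugels martingales $H^1,H^2,\dots$ of $L$ in one sequence $M^1,M^2,\dots$. The sequence may be finite, and $L=0$ is allowed. We have $\la M^i,M^j\ra_t=\delta_{ij}t$, and the family has the predictable representation property \cite{NS1,BEE}. We use the following notation.

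\begin{itemize}
\item $X=\R^n\times l^2(\R^n)$, with elements $x=(y,z)$, and $z\,dM=\sum_iz^i\,dM^i$. Thus $z$ includes the Brownian integrands.
\item $\Xi=L^2(\Omega,\F_T,P;\R^n)$ and $\mu=dt\otimes P$.
\item $\|\cdot\|$ is the norm of $L^2(P)$ for random variables and of $L^2(\mu)$ for processes.
\item C\`adl\`ag processes are replaced by their left limits wherever a predictable process is needed.
\item $K$ is a constant whose value may vary.
\end{itemize}

Besides the norm, we use on $\Xi$ the stronger metric
$$d_*(\xi,\xi')=\|\xi-\xi'\|+P(\xi\ne\xi').$$
By Fatou's lemma along almost surely convergent subsequences, $\xi\mapsto P(\xi\neq\xi')$ is lower semicontinuous for the norm. It follows that $d_*$ is complete. Unless $d_*$ is named, topological terms refer to the norm.

We call a subset of $\Xi$ \emph{generic} if it contains a countable intersection of open sets, each of which is $d_*$-dense. Countable intersections of generic sets are generic. Open sets are $d_*$-open, so Baire's theorem in $(\Xi,d_*)$ shows that a generic set contains a $G_\delta$ set that is $d_*$-dense, and hence dense.

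\begin{lem}[\cite{BEE}; \cite{TZ}, Section 2]\label{lem:bsde}
Let $g(t,\omega,x)$ be predictable and uniformly Lipschitz in $x$, with $\|g(\cdot,0)\|<\infty$. For each $\xi\in\Xi$ the equation
$$dy=-g(t,x)\,dt+z\,dM,\qquad y(T)=\xi,$$
has a unique solution $x=(y,z)$ with $E\sup_t|y(t)|^2+\|z\|^2<\infty$. Let $x'$ be the solution with terminal value $\xi'$ and generator $g+r$, where $r$ is a square integrable predictable process. Then for $\tau\in[0,T]$ and $A\in\F_\tau$,
$$E\Big[1_A\Big(\sup_{s\ge\tau}|y'-y|^2+\int_\tau^T|x'-x|^2ds\Big)\Big]\le KE\Big[1_A\Big(|\xi'-\xi|^2+\int_\tau^T|r|^2ds\Big)\Big],$$
where $K$ depends only on $T$ and the Lipschitz constant.
\end{lem}

The factor $1_A$ is obtained by multiplying both equations by $1_A$ on $[\tau,T]$ before applying the usual estimate.

Next let $a$ and $b$ be predictable processes with values in $\mathscr L(X,\R^n)$ and $X$, and let $k_0\in\R^n$. Consider
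\begin{equation}\label{eq:lin}
dk=(a_y^*k-b_y)\,dt+\sum_i(a_{z^i}^*k-b_{z^i})\,dM^i,\qquad k(0)=k_0.
\end{equation}

\begin{lem}\label{lem:sde}
If $a,b,k_0$ are bounded by $\Lambda$, then \eqref{eq:lin} has a unique solution, and
\begin{equation}\label{eq:kbound}
E\sup_t|k(t)|^2\le K,\qquad E|k(t)-k(s)|^2\le K|t-s|.
\end{equation}
If $k'$ corresponds to $(a',b',k_0')$ with the same bound, then
$$E\sup_t|k'(t)-k(t)|\le K\sqrt r,\qquad r=|k_0'-k_0|+\|a'-a\|+\|b'-b\|.$$
The constants depend only on $\Lambda$, $T$ and $n$.
\end{lem}

\begin{proof}
Solvability and \eqref{eq:kbound} are the standard results for Lipschitz equations \cite{TW}. For the last assertion we may assume $0<r\le1$. Let $N\ge1$ and $\sigma=\inf\{t:|k(t)|>N\}\wedge T$. Since $|k(t-)|\le N$ on $(0,\sigma]$, the inequalities of Doob and Gronwall give $E\sup_{t\le\sigma}|k'-k|^2\le KN^2r^2$. Also $P(\sigma<T)\le K/N^2$. By the Cauchy--Schwarz inequality, $E\sup_t|k'-k|\le KNr+K/N$. Take $N=r^{-1/2}$.
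\end{proof}

\section{Formulation of the problem and preliminary lemmas}

Let $U\subset\R^m$ be closed, with $0\in U$. The set $\mathcal A$ of admissible controls consists of the predictable $U$-valued processes with $\|u\|<\infty$. For $\xi\in\Xi$ and $u\in\mathcal A$, the state $x=(y,z)$ solves
\begin{equation}\label{eq:state}
y(t)=\xi+\int_t^Tf(s,x(s),u(s))\,ds-\int_t^Tz(s)\,dM(s).
\end{equation}
The cost up to time $t$, the total cost and the value function are
$$J_t(\xi,u)=\phi(y(0))+E\int_0^tl(s,x(s),u(s))\,ds,\qquad J=J_T,\qquad V(\xi)=\inf_{u\in\mathcal A}J(\xi,u).$$

\begin{pro}\label{pro}
Given $\xi\in\Xi$, find $\bar u\in\mathcal A$ with $J(\xi,\bar u)=V(\xi)$.
\end{pro}

A control is \emph{$\eps$-optimal} for $\xi$ if $J(\xi,u)\le V(\xi)+\eps$. The problem is \emph{well posed at $\xi$} if it has a unique optimal control and every minimizing sequence converges to it in $L^2(\mu)$.

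\begin{ass}\label{ass1}
The maps $f$ and $l$ from $[0,T]\times\Omega\times X\times U$ to $\R^n$ and $\R$ are predictable in $(t,\omega)$, continuous in $(x,u)$ and Fr\'echet differentiable in $x$, with $f(\cdot,0,0)\in L^2(\mu)$ and $l(\cdot,0,0)\in L^1(\mu)$. There are constants $c,C>0$ such that:

(i) $|f_x|+|l_x|\le C$ and $|f(t,x,u)-f(t,x,u')|\le C|u-u'|$;

(ii) for each $N$, the derivatives $f_x$ and $l_x$ are uniformly continuous in $x$ on $\{|x|\le N\}$, uniformly in $(t,\omega)$ and $|u|\le N$;

(iii) $c|u|^2-C\le l(t,x,u)-l(t,x,0)\le C(1+|u|^2)$;

(iv) $\phi\in C^1(\R^n)$ and $\phi(y)\ge-C(1+|y|)$.
\end{ass}

For compact $U$, condition (iii) only says that $l(t,x,u)-l(t,x,0)$ is bounded. As in \cite{TZ}, the Hamiltonian is
$$\Ham(t,x,u,k)=l(t,x,u)-\la k,f(t,x,u)\ra,$$
and the adjoint process $k^{\xi,u}$ solves \eqref{eq:lin} with $a=f_x(t,x,u)$, $b=l_x(t,x,u)$ and $k_0=-\phi_y(y(0))$.

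\begin{ass}\label{ass2}
There is a $U$-valued map $\hat u(t,\omega,x,k)$, measurable for the product of the predictable and Borel $\sigma$-fields, such that:

(i) $|\hat u(t,x,k)-\hat u(t,x',k)|\le C|x-x'|$;

(ii) for all $N,\eps>0$ there is a constant $\gamma>0$ such that
$$\Ham(t,x,u,k)\ge\Ham(t,x,\hat u(t,x,k),k)+\gamma$$
whenever $|x|+|k|\le N$, $u\in U$ and $|u-\hat u(t,x,k)|\ge\eps$.
\end{ass}

Thus $\hat u$ is the unique minimizer of $\Ham$ over $U$. Comparison with $u=0$ gives $c|\hat u|^2-C\le C|k||\hat u|$, and so
\begin{equation}\label{eq:growth}
|\hat u(t,x,k)|\le K(1+|k|).
\end{equation}

Assumption \ref{ass2} holds, for example, if $U$ is convex, $f=f_0(t,x)+D(t)u$, $l$ is uniformly strongly convex in $u$, and $l_u$ is uniformly Lipschitz in $x$. Then (ii) follows from strong convexity and (i) from the variational inequality for $\hat u$. No structure is required of $f_0$.

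In the rest of this section and in Section 4, Assumption \ref{ass1} is in force. Assumption \ref{ass2} is used only in Theorem \ref{thm:main}.

\begin{lem}\label{lem:apriori}
The function $V$ is locally Lipschitz, $V(\xi)\ge-K(1+\|\xi\|)$, and $J(\xi,\cdot)$ is continuous on $\mathcal A$. As $\xi$ ranges over a bounded set, the $1$-optimal controls form a bounded set. Given $\xi$ and $\eps\in(0,1]$, for all $\xi'$ near $\xi$ every $\eps/2$-optimal control for $\xi'$ is $\eps$-optimal for $\xi$.
\end{lem}

\begin{proof}
Lemma \ref{lem:bsde} gives $|y(0)|+\|x\|\le K(1+\|\xi\|+\|u\|)$. Therefore
$$J(\xi,u)\ge c\|u\|^2-K(1+\|\xi\|+\|u\|),$$
while $J(\cdot,0)$ is bounded on bounded sets. This proves the two bounds. By Lemma \ref{lem:bsde} again, $J(\cdot,u)$ is Lipschitz on bounded sets, uniformly for $u$ in a bounded set. This yields the Lipschitz property of $V$ and the last assertion. Continuity in $u$ follows from Lemma \ref{lem:bsde}, the continuity of $l$ and its quadratic growth in $u$.
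\end{proof}

The next lemma is an exact form of the usual duality relation.

\begin{lem}\label{lem:dual}
Let $(\xi,u)$ and $(\xi',u')$ have all four norms at most $\Lambda$, with states $x,x'$ and adjoint processes $k,k'$. There is a c\`adl\`ag adapted process $\tilde k$ with $E\sup_t|\tilde k|^2\le K$ such that, for all $t\in[0,T]$,
\begin{equation}\label{eq:dual}
\begin{split}
J_t(\xi',u')-J_t(\xi,u)={}&-E\la\tilde k(t),y'(t)-y(t)\ra\\
&+E\int_0^t\big[\Ham(s,x,u',\tilde k)-\Ham(s,x,u,\tilde k)\big]ds.
\end{split}
\end{equation}
Moreover,
\begin{equation}\label{eq:mod}
E\sup_t|\tilde k-k|+E\sup_t|\tilde k-k'|\le\varpi\big(\|\xi'-\xi\|+\|u'-u\|+\mu\{u'\ne u\}\big).
\end{equation}
Here $\varpi$ is nondecreasing with $\varpi(0+)=0$, and $K,\varpi$ depend only on $\Lambda$ and the coefficients.
\end{lem}

\begin{proof}
Put $x^\theta=(y^\theta,z^\theta)=x+\theta(x'-x)$, and let $\tilde k$ solve \eqref{eq:lin} with
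$$a=\int_0^1f_x(s,x^\theta,u')\,d\theta,\qquad b=\int_0^1l_x(s,x^\theta,u')\,d\theta,\qquad k_0=-\int_0^1\phi_y(y^\theta(0))\,d\theta.$$
The drift of $y'-y$ is $-a(x'-x)-\delta f$, where $\delta f=f(s,x,u')-f(s,x,u)$. It\^o's formula gives
$$E\la\tilde k(t),y'(t)-y(t)\ra=\la k_0,y'(0)-y(0)\ra-E\int_0^t\big[\la b,x'-x\ra+\la\tilde k,\delta f\ra\big]ds.$$
Here $\la k_0,y'(0)-y(0)\ra=\phi(y(0))-\phi(y'(0))$ and $\la b,x'-x\ra=l(s,x',u')-l(s,x,u')$. This proves \eqref{eq:dual}.

Let $r$ be the argument of $\varpi$ in \eqref{eq:mod}. Then $|y'(0)-y(0)|+\|x'-x\|\le Kr$. For $N,\eta>0$ the set
$$\{u'\ne u\}\cup\{|x|+|x'|+|u|>N\}\cup\{|x'-x|>\eta\}$$
has measure at most $r+K/N^2+Kr^2/\eta^2$. The coefficients of the equations for $k,k',\tilde k$ are bounded. Outside this set they differ by at most the modulus of continuity in Assumption \ref{ass1}(ii), evaluated at $\eta$. Choosing $N$ large, then $\eta$ small, then $r$ small, we see that their differences tend to zero in $L^2(\mu)$ as $r\to0$, uniformly over the pairs. So do the differences of the initial values, because $\phi_y$ is uniformly continuous on bounded sets. Now apply Lemma \ref{lem:sde}.
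\end{proof}

\begin{lem}\label{lem:mp}
Let $(u_j)$ be a minimizing sequence for $\xi$, with states $x_j$ and adjoint processes $k_j$. If $w_j\in\mathcal A$ and $|w_j-u_j|\le N$ for a constant $N$, then
$$\liminf_{j\to\infty}E\int_0^T\big[\Ham(s,x_j,w_j,k_j)-\Ham(s,x_j,u_j,k_j)\big]ds\ge0.$$
\end{lem}

\begin{proof}
Put $\eps_j=J(\xi,u_j)-V(\xi)$, and divide $[0,T]$ into intervals of equal length $h$. Replace $u_j$ by $w_j$ on one such interval $I$. Lemma \ref{lem:dual} with $t=T$ gives
$$-\eps_j\le E\int_I\big[\Ham(s,x_j,w_j,k_j)-\Ham(s,x_j,u_j,k_j)\big]ds+CNh\,\varpi(N\sqrt h+h).$$
Sum over the intervals, let $j\to\infty$, and then let $h\to0$.
\end{proof}

\section{Generic existence and uniqueness of optimal controls}

We can now state the main results.

\begin{thm}\label{thm:adj}
Under Assumption \ref{ass1}, for every $\xi$ in a generic subset of $\Xi$ there is a predictable process $\kappa^\xi\in L^2(\mu)$ such that $k^{\xi,u_j}\to\kappa^\xi$ in $L^1(\mu)$ for every minimizing sequence $(u_j)$.
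\end{thm}

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass1} and \ref{ass2}, Problem \ref{pro} is well posed at every $\xi$ in a generic subset of $\Xi$. For these $\xi$, the optimal control, its state and its adjoint process solve the stochastic Hamilton system
\begin{equation}\label{eq:ham}
\left\{\begin{aligned}
dy&=-f(t,x,u)\,dt+z\,dM,& y(T)&=\xi,\\
dk&=-\Ham_y(t,x,u,k)\,dt-\Ham_z(t,x,u,k)\,dM,& k(0)&=-\phi_y(y(0)),\\
u&=\hat u(t,x,k).
\end{aligned}\right.
\end{equation}
In particular, for every $\xi_0\in\Xi$ and $\eps>0$ there is such a $\xi$ with $P(\xi\ne\xi_0)<\eps$ and $\|\xi-\xi_0\|<\eps$.
\end{thm}

We first study perturbations on a rare event. Fix $t\in[0,T)$. For $p\in(0,1)$ with $t+p^2<T$, set
$$\tau=t+p^2,\qquad A=\{W^1(\tau)-W^1(t)>\alpha_p\},$$
where $\alpha_p$ is chosen so that $P(A)=p$. The event $A$ belongs to $\F_\tau$ and is independent of $\F_t$. The constants below do not depend on $p$.

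\begin{lem}\label{lem:window}
In the setting of Lemma \ref{lem:dual}, suppose that $u'=u$ on $[0,\tau]$ and
$$y'(\tau)-y(\tau)=1_A\eta+\rho,$$
where $\eta\in L^2(\F_t;\R^n)$ and $\rho=0$ outside $A$. Then
$$\big|J_\tau(\xi',u')-J_\tau(\xi,u)+pE\la\tilde k(t),\eta\ra\big|\le K\big(p+\sqrt p\,\|\rho\|\big).$$
\end{lem}

\begin{proof}
We have
$$E\Big(\int_t^\tau|x'-x|\,ds\Big)^2\le p^2\|x'-x\|^2\le Kp^2.$$
Hence the two running costs on $[t,\tau]$ differ by at most $Kp$. Conditioning the state equations on $\F_t$, we also get
$$\big\|y'(t)-y(t)-p\eta-E[\rho\,|\,\F_t]\big\|\le Kp.$$
Since $P(A\,|\,\F_t)=p$, the conditional Cauchy--Schwarz inequality gives $\|E[\rho\,|\,\F_t]\|\le\sqrt p\,\|\rho\|$. Now use \eqref{eq:dual} at time $t$, where the integral term vanishes, and the bound $\|\tilde k(t)\|\le K$.
\end{proof}

\begin{lem}\label{lem:energy}
If $\|\xi\|\le\Lambda$ and $u$ is $p$-optimal for $\xi$, then
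$$Q:=E\Big[1_A\int_\tau^T|u|^2ds\Big]\le Kp,$$
where $K$ depends only on $\Lambda$ and the coefficients.
\end{lem}

\begin{proof}
Lemma \ref{lem:apriori} bounds $\|u\|$. Let $u'=0$ on $(\tau,T]\times A$ and $u'=u$ elsewhere, and keep the terminal value $\xi$. By Lemma \ref{lem:bsde}, the two states agree on $[\tau,T]\times A^c$, and
$$\|y'(\tau)-y(\tau)\|^2+E\int_\tau^T|x'-x|^2ds\le KQ.$$
By Assumption \ref{ass1}(i) and (iii), passing from $u$ to $u'$ increases the running cost on $[\tau,T]$ by at most $K\sqrt{pQ}+Kp-cQ$. Lemma \ref{lem:window} with $\eta=0$ bounds the change in $J_\tau$. Thus
$$-p\le J(\xi,u')-J(\xi,u)\le K\big(p+\sqrt{pQ}\big)-cQ,$$
and Young's inequality gives the result.
\end{proof}

The following selection property is the main step.

\begin{prop}\label{prop:select}
Let $\xi_0\in\Xi$, $t\in[0,T)$ and $\delta>0$. For all sufficiently small $p$ the following holds. For every $\F_t$-measurable $\R^n$-valued $\psi$ with $|\psi|\le1$, there is $\xi_1\in\Xi$ with $d_*(\xi_0,\xi_1)<\delta$ such that
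$$E\la\psi,k^{\xi_1,u_1}(t)\ra\ge E\la\psi,k^{\xi_0,u_0}(t)\ra-\delta$$
whenever $u_0$ is $p$-optimal for $\xi_0$ and $u_1$ is $p$-optimal for $\xi_1$.
\end{prop}

\begin{proof}
Put $R=p^{-1/4}$, and let $(y^\circ,z^\circ)$ be the state for $\xi_0$ and the zero control. On $[\tau,T]$ solve, path by path, the forward equation
$$\Delta(s)=R\psi1_A-\int_\tau^s\big[f(r,y^\circ+\Delta,z^\circ,0)-f(r,y^\circ,z^\circ,0)\big]dr.$$
Its solution is adapted, and $|\Delta|\le e^{CT}R1_A$. Define $\xi_1=\xi_0+\Delta(T)$. Then
$$P(\xi_1\ne\xi_0)\le p,\qquad\|\xi_1-\xi_0\|\le e^{CT}p^{1/4}.$$
For small $p$ we have $d_*(\xi_0,\xi_1)<\min(\delta,1)$. The constants below therefore depend only on $\|\xi_0\|$ and the coefficients.

Write $x_i^u=(y_i^u,z_i^u)$ for the state of $(\xi_i,u)$. By uniqueness, $x_1^0=(y^\circ+\Delta,z^\circ)$ on $[\tau,T]$. Let $u$ be either $u_0$ or $u_1$. Lemmas \ref{lem:bsde} and \ref{lem:energy} give, for both $i=0$ and $i=1$,
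\begin{equation}\label{eq:onA}
E\Big[1_A\Big(|y_i^u(\tau)-y_i^0(\tau)|^2+\int_\tau^T\big(|x_i^u-x_i^0|^2+|u|^2\big)ds\Big)\Big]\le Kp.
\end{equation}
Also $x_1^u=x_0^u$ on $[\tau,T]\times A^c$, since $\xi_1=\xi_0$ on $A^c$. It follows that
\begin{equation}\label{eq:jump}
y_1^u(\tau)-y_0^u(\tau)=R\psi1_A+\rho,\qquad\rho=0\text{ outside }A,\qquad\|\rho\|\le K\sqrt p.
\end{equation}

Next,
$$|l(s,x_i^u,u)-l(s,x_i^0,0)|\le C\big(|x_i^u-x_i^0|+1+|u|^2\big).$$
Integrating over $[\tau,T]\times A$ and using \eqref{eq:onA}, we obtain
$$\Big|E\int_\tau^T\big[l(s,x_1^u,u)-l(s,x_0^u,u)\big]ds-\Theta\Big|\le Kp,$$
where $\Theta=E\int_\tau^T[l(s,x_1^0,0)-l(s,x_0^0,0)]ds$ does not depend on $u$.

Let $\Gamma(u)=J(\xi_1,u)-J(\xi_0,u)$, and let $\tilde k^u$ be the process of Lemma \ref{lem:dual} for the pairs $(\xi_0,u)$ and $(\xi_1,u)$. The last estimate, \eqref{eq:jump} and Lemma \ref{lem:window} yield
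\begin{equation}\label{eq:expand}
\big|\Gamma(u)-\Theta+pR\,E\la\psi,\tilde k^u(t)\ra\big|\le Kp.
\end{equation}
Near-optimality gives
$$\Gamma(u_1)\le V(\xi_1)-V(\xi_0)+p\le\Gamma(u_0)+2p.$$
Inserting \eqref{eq:expand} and dividing by $pR$, we get $E\la\psi,\tilde k^{u_1}(t)-\tilde k^{u_0}(t)\ra\ge-K/R$. By \eqref{eq:mod},
$$E\la\psi,k^{\xi_1,u_1}(t)-k^{\xi_0,u_0}(t)\ra\ge-Kp^{1/4}-2\varpi(e^{CT}p^{1/4}).$$
The right side does not depend on $\psi,u_0,u_1$ and tends to zero with $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adj}]
For $t\in[0,T)$, let $\mathcal K_t(\xi)$ be the set of weak $L^2$ limits of $k^{\xi,u_j}(t)$ along minimizing sequences. It is nonempty by Lemma \ref{lem:apriori} and \eqref{eq:kbound}. For $\delta>0$ and $\zeta\in L^1(\F_t;\R^n)$, let $S=S(t,\delta,\zeta)$ be the set of $\xi$ with both of the following properties:

(a) some $\kappa\in\mathcal K_t(\xi)$ satisfies $E|\kappa-\zeta|<\delta$;

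(b) for every $\eps>0$, some $\eps$-optimal $u$ satisfies $E|k^{\xi,u}(t)-\zeta|>4\delta$.

\noindent We claim that the interior of $\Xi\setminus S$ is $d_*$-dense. Fix $\xi_0\in\Xi$ and $\delta'\in(0,\delta]$.

Suppose first that, for some $\eps\in(0,1]$, every $\eps$-optimal control for $\xi_0$ satisfies $E|k^{\xi_0,u}(t)-\zeta|\le3\delta$. By Lemma \ref{lem:apriori} and \eqref{eq:mod}, property (b) fails throughout a neighbourhood of $\xi_0$. So $\xi_0$ is itself an interior point of $\Xi\setminus S$.

Otherwise, take $p$ as in Proposition \ref{prop:select} for $\delta'$. Choose a $p$-optimal $u_0$ such that $\chi=k^{\xi_0,u_0}(t)-\zeta$ satisfies $E|\chi|>3\delta$. Let $\psi=\chi/|\chi|$, with $\psi=0$ where $\chi=0$. The proposition gives $\xi_1$ with $d_*(\xi_0,\xi_1)<\delta'$ such that
$$E\la\psi,k^{\xi_1,u}(t)-\zeta\ra>2\delta$$
for every $u$ that is $p$-optimal for $\xi_1$. By Lemma \ref{lem:apriori} and \eqref{eq:mod}, for all $\xi$ near $\xi_1$ and all $p/2$-optimal controls $u$ for $\xi$, we have $E\la\psi,k^{\xi,u}(t)-\zeta\ra>\delta$. Passing to weak limits,
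$$E|\kappa-\zeta|\ge E\la\psi,\kappa-\zeta\ra\ge\delta\qquad\text{for all }\kappa\in\mathcal K_t(\xi).$$
Thus (a) fails throughout a neighbourhood of $\xi_1$. The claim is proved.

Let $t$ and $\delta$ be rational, and let $\zeta$ range over a countable dense subset of $L^1(\F_t;\R^n)$. The points that lie in none of these sets $S$ form a generic set. Take such a $\xi$, a rational $t$ and $\kappa\in\mathcal K_t(\xi)$. For each rational $\delta$ choose $\zeta$ with $E|\kappa-\zeta|<\delta$. Then (a) holds, so (b) fails. Hence every minimizing sequence satisfies
$$\limsup_jE|k^{\xi,u_j}(t)-\kappa|\le5\delta.$$
So $k^{\xi,u_j}(t)$ converges in $L^1(P)$ for each rational $t$. By the equicontinuity in \eqref{eq:kbound}, the sequence $k^{\xi,u_j}$ is Cauchy in $L^1(\mu)$. Its limit has a predictable version and lies in $L^2(\mu)$ by Fatou's lemma. Interlacing two minimizing sequences shows that the limit does not depend on the sequence.
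\end{proof}

To pass from $L^1$ to $L^2$ we measure the concentration of nearly optimal controls. Define
$$\beta(\xi)=\inf_{0<\eps\le1}\ \sup_{u,\sigma}\ E\int_\sigma^T|u|^2ds,$$
where $u$ ranges over the $\eps$-optimal controls for $\xi$ and $\sigma\le T$ over the stopping times with $P(\sigma<T)\le\eps$. For bounded $U$ we have $\beta\equiv0$.

\begin{lem}\label{lem:conc}
The set $\{\beta=0\}$ is generic.
\end{lem}

\begin{proof}
For $r>0$ the set $\{\beta<r\}$ is open by Lemma \ref{lem:apriori}. It suffices to show that it is $d_*$-dense. Fix $\xi_0\in\Xi$ and $\lambda,\theta>0$. The function
$$\Psi(\xi)=V(\xi)+\lambda\|\xi-\xi_0\|^2+\lambda P(\xi\ne\xi_0)$$
is lower semicontinuous and bounded below on $\Xi$. Ekeland's principle \cite{Ek} gives a point $\xi$ with
\begin{equation}\label{eq:ek}
\Psi(\xi)\le\Psi(\xi_0),\qquad\Psi(\xi')\ge\Psi(\xi)-\theta\|\xi'-\xi\|\quad\text{for all }\xi'\in\Xi.
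\end{equation}
The first inequality and the lower bound for $V$ show that $d_*(\xi,\xi_0)\to0$ as $\lambda\to\infty$, uniformly in $\theta$. It is therefore enough to prove that
\begin{equation}\label{eq:beta}
\beta(\xi)\le8K_0\theta^2/c^2,\qquad K_0=C^2Te^{2CT}.
\end{equation}

Suppose $\beta(\xi)>0$. Choose a minimizing sequence $(u_j)$, with states $(y_j,z_j)$, and stopping times $\sigma_j$ such that
$$P(\sigma_j<T)\to0,\qquad E\int_{\sigma_j}^T|u_j|^2ds\ge\beta(\xi)/2.$$
Fix an integer $\nu\ge2\lambda K_0/c$ and divide $[0,T]$ into $\nu$ equal intervals. One of them, say $I_j$, satisfies
$$a_j:=E\int_{I_j}1_{\{s>\sigma_j\}}|u_j|^2ds\ge\frac{\beta(\xi)}{2\nu}.$$
The $a_j$ are bounded, so we may assume $a_j\to a$. Let $u_j'=0$ on $\{s\in I_j,\ s>\sigma_j\}$ and $u_j'=u_j$ elsewhere. Solve
$$\Delta_j(s)=-\int_0^s\big[f(r,y_j+\Delta_j,z_j,u_j')-f(r,y_j,z_j,u_j)\big]dr.$$
Then $(y_j+\Delta_j,z_j)$ is the state for $u_j'$ and $\xi_j=\xi+\Delta_j(T)$. The Gronwall and Cauchy--Schwarz inequalities give $E\sup_s|\Delta_j|^2\le K_0a_j/\nu$. Since $\Delta_j$ vanishes outside $\{\sigma_j<T\}$,
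$$E\sup_s|\Delta_j|\to0,\qquad E\la\xi-\xi_0,\Delta_j(T)\ra\to0,\qquad P(\xi_j\ne\xi)\to0.$$
As $\Delta_j(0)=0$, Assumption \ref{ass1}(i) and (iii) give
$$V(\xi_j)\le J(\xi_j,u_j')\le V(\xi)-ca_j+o(1).$$
Therefore
$$\Psi(\xi_j)-\Psi(\xi)\le-ca_j+\lambda K_0a_j/\nu+o(1)\le-ca_j/2+o(1).$$
By \eqref{eq:ek}, $ca/2\le\theta\sqrt{K_0a/\nu}$, that is, $\nu a\le4K_0\theta^2/c^2$. This proves \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi$ lie in the generic sets of both Theorem \ref{thm:adj} and Lemma \ref{lem:conc}, and write $\kappa=\kappa^\xi$. Let $(u_j)$ be any minimizing sequence, with states $x_j$ and adjoint processes $k_j$. Put $v_j=\hat u(s,x_j,\kappa)$. By \eqref{eq:growth}, $|v_j|\le K(1+|\kappa|)$.

\emph{Step 1: $u_j-v_j\to0$ in measure.} Fix $N,\eps>0$ and set
$$B_j=\{|x_j|+|\kappa|+|u_j|\le N,\ |u_j-v_j|\ge\eps\}.$$
Apply Lemma \ref{lem:mp} with $w_j=v_j$ on $B_j$ and $w_j=u_j$ elsewhere. The differences $w_j-u_j$ are uniformly bounded and $k_j\to\kappa$ in $L^1(\mu)$, so $k_j$ may be replaced by $\kappa$ in the conclusion. By Assumption \ref{ass2}(ii), the integrand is then at most $-\gamma1_{B_j}$. Hence $\mu(B_j)\to0$. Since $x_j$, $\kappa$ and $u_j$ are bounded in $L^2(\mu)$, letting $N\to\infty$ completes the step.

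\emph{Step 2: $\|u_j-v_j\|\to0$.} Let $G_j=\{|u_j-v_j|>1\}$, so that $\mu(G_j)\to0$. Apply \eqref{eq:dual} at time $T$ to $(\xi,u_j)$ and $(\xi,u_j1_{G_j^c})$, and call the resulting process $\tilde k_j$. Since $(u_j)$ is minimizing,
$$c\|1_{G_j}u_j\|^2\le CE\int_0^T1_{G_j}|\tilde k_j||u_j|\,ds+o(1).$$
Let $\sigma_j=\inf\{s:|\tilde k_j(s)|>N\}\wedge T$. Then $P(\sigma_j<T)\le K/N^2$, and the expectation on the right is at most
$$KN\mu(G_j)^{1/2}+K\Big(E\int_{\sigma_j}^T|u_j|^2ds\Big)^{1/2}.$$
Let $j\to\infty$ and then $N\to\infty$. Because $\beta(\xi)=0$, we obtain $\|1_{G_j}u_j\|\to0$. The bound on $v_j$ gives $\|1_{G_j}v_j\|\to0$. Outside $G_j$, Step 1 and bounded convergence apply.

\emph{Step 3: the limit.} The generator $g(s,x)=f(s,x,\hat u(s,x,\kappa(s)))$ is uniformly Lipschitz in $x$, and $\|g(\cdot,0)\|<\infty$. Let $\bar x$ solve the BSDE with generator $g$ and terminal value $\xi$, and put $\bar u=\hat u(s,\bar x,\kappa)\in\mathcal A$. This control does not depend on $(u_j)$.

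The state $x_j$ solves the BSDE with generator $g+r_j$, where $|r_j|\le C|u_j-v_j|$. By Lemma \ref{lem:bsde}, $\|x_j-\bar x\|\to0$. Consequently
$$\|u_j-\bar u\|\le\|u_j-v_j\|+C\|x_j-\bar x\|\to0.$$
By continuity of $J(\xi,\cdot)$, the control $\bar u$ is optimal. Any optimal control defines a constant minimizing sequence, so it equals $\bar u$. Theorem \ref{thm:adj}, applied to that constant sequence, gives $k^{\xi,\bar u}=\kappa$. This proves \eqref{eq:ham}. The last assertion holds because generic sets are $d_*$-dense.
\end{proof}

\section{Nonexistence of optimal controls}

We first show that the exceptional set in Theorem \ref{thm:main} can be dense. Take $n=3$, $T=3$ and $U=\R$. In this example subscripts denote coordinates in $\R^3$, and $q$ is the integrand of $y_1$ with respect to $W^1$. Put
$$f=\Big(1_{(2,3]}(t)\,u,\ \ 1_{(1,2]}(t)\,q,\ \ -2\cdot1_{(1,2]}(t)\sqrt{1+q^2}\Big),$$
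$$l=\tfrac12u^2+1_{(1,2]}(t)\sqrt{1+y_2^2},\qquad\phi(y)=y_3.$$
Assumptions \ref{ass1} and \ref{ass2} hold, and $l$ and $\phi$ are convex.

\begin{prop}\label{prop:dense}
If $\xi=0$ on some $A\in\F_1$ with $P(A)>0$, this problem has no optimal control. Such $\xi$ are $d_*$-dense in $\Xi$.
\end{prop}

\begin{proof}
Density follows by considering $\xi1_{A^c}$ with $P(A)$ small. The third equation gives
$$J(\xi,u)=E\xi_3+E\int_0^3\tfrac12u^2ds+E\int_1^2\Big(\sqrt{1+y_2^2}-2\sqrt{1+q^2}\Big)ds.$$
Let $J_A$ be the part of these integrals over $(1,3]\times A$. It depends only on the restriction of $u$ to $(1,3]\times A$, and the rest of $J$ does not depend on that restriction. So an optimal control must minimize $J_A$.

On $A$ we have $y_1(2)=E[\int_2^3u\,ds\,|\,\F_2]$, and $y_1$ is a martingale on $[1,2]$. Hence
$$E\Big[1_A\int_2^3u^2ds\Big]\ge E\big[1_Ay_1(2)^2\big]\ge E\Big[1_A\int_1^2q^2ds\Big].$$
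Therefore
$$J_A\ge E\Big[1_A\int_1^2\Big(\sqrt{1+y_2^2}+\tfrac12\big(\sqrt{1+q^2}-2\big)^2-\tfrac52\Big)ds\Big]\ge-\tfrac32P(A).$$

Let $g_j(s)=\sqrt3\,\mathrm{sgn}\sin(2\pi js)$. On $A$ take $u=0$ on $(1,2]$ and $u=\int_1^2g_j\,dW^1$ on $(2,3]$. Then on $(1,2]\times A$ we have $q=g_j$, and $y_2(s)=\int_s^2g_j\,dr\to0$ uniformly. Thus $\inf J_A=-\frac32P(A)$.

If this value were attained, then $y_2=0$ and $q^2=3$ a.e.\ on $(1,2)\times A$. By right continuity, $1_Ay_2$ would vanish on $[1,2)$. Its drift $-1_Aq$ would then vanish as well, which is a contradiction.
\end{proof}

The proof is unchanged on any larger filtration for which $(W,L)$ remains a L\'evy process, with an orthogonal martingale added to \eqref{eq:state}. Relaxed controls do not help either, because $f$ is affine and $l$ is convex in $u$. So the existence theorems of \cite{BGM2,BKMT} have no analogue for all terminal values in this class of $z$-dependent generators.

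Next we show that Assumption \ref{ass2} cannot simply be dropped. Take $n=1$, $U=\{0,2\}$, $f=u-1$, $l=\sqrt{1+y^2}$ and $\phi=0$. This is a backward version of the classical chattering example, and Assumption \ref{ass1} holds.

\begin{prop}\label{prop:open}
This problem has no optimal control when $E|\xi|<T$.
\end{prop}

\begin{proof}
Suppose that $u$ is optimal, and put $v=u-1\in\{-1,1\}$. The adjoint process is absolutely continuous, with $k(0)=0$ and $\dot k=-y/\sqrt{1+y^2}$. In particular $y=0$ a.e.\ on $\{k=0\}$. Lemma \ref{lem:mp}, applied to the constant sequence, gives $kv=|k|$ a.e.

For $\lambda,h,\eps>0$ define
$$\alpha(s)=\frac\lambda h\int_{(s-h)^+}^sv\,dr,\qquad\chi=\tanh(k/\eps+\alpha).$$
Then $\chi(0)=0$, and the product rule gives
$$-E[\xi\chi(T)]=E\int_0^T\big[v\chi-(1-\chi^2)(y\dot k/\eps+y\dot\alpha)\big]ds.$$
Since $y\dot k\le0$,
$$E\int_0^Tv\chi\,ds\le E|\xi|+E\int_0^T(1-\chi^2)|y\dot\alpha|\,ds.$$
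As $\eps\to0$, the last term tends to zero by dominated convergence. We obtain
$$E\int_0^T\big[1_{\{k\ne0\}}+1_{\{k=0\}}v\tanh\alpha\big]ds\le E|\xi|.$$
As $h\to0$ we have $\alpha\to\lambda v$ a.e. Letting $\lambda\to\infty$ afterwards gives $T\le E|\xi|$.
\end{proof}

\section{Linear systems with nonconvex costs of quadratic growth}

When the state equation is linear, the Hamilton system has Lipschitz coefficients, and its terminal values determine its solution. The classical link between differentiability of the value function and uniqueness of optimal trajectories (see \cite{CS,EL}) can then be used directly. It allows costs with the same growth as in the BLQ problem. The following assumption replaces those of Section 3.

\begin{ass}\label{ass3}
The set $U$ is closed and convex, with $0\in U$, and $f=B(t)x+D(t)u$ with bounded predictable operators $B$ and $D$. The predictable map $l$ is differentiable on $X\times\R^m$ with uniformly Lipschitz gradient, $l(\cdot,0,0)\in L^1(\mu)$ and $\nabla l(\cdot,0,0)\in L^2(\mu)$. For some $c,C>0$, the function $l-c|u|^2$ is convex in $u$ and is at least $-C$. The function $\phi$ is bounded below and has a Lipschitz gradient.
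\end{ass}

\begin{thm}\label{thm:lin}
Under Assumption \ref{ass3}, Problem \ref{pro} is well posed at $\xi$ if and only if $V$ is Fr\'echet differentiable at $\xi$. This holds on a dense $G_\delta$ subset of $\Xi$. At these points \eqref{eq:ham} is solvable, and the optimal adjoint process satisfies $k(T)=-V'(\xi)$.
\end{thm}

\begin{proof}
The map $(\xi,u)\mapsto(y(0),x)$ is bounded and linear. So $J$, extended to all square integrable predictable $\R^m$-valued controls, has a Lipschitz gradient, with constant $K_1$ say. The computation in Lemma \ref{lem:dual} identifies this gradient as $(-k^{\xi,u}(T),\Ham_u)$. Thus $V-\frac{K_1}2\|\cdot\|^2$ is concave. It is locally bounded, and hence continuous. By Asplund's theorem \cite{As}, a continuous concave function on a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set. So the same is true of $V$.

If $u$ is $\eps$-optimal for $\xi$, then for all $\eta\in\Xi$,
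\begin{equation}\label{eq:upper}
V(\xi+\eta)\le V(\xi)+\eps-E\la k^{\xi,u}(T),\eta\ra+\tfrac{K_1}2\|\eta\|^2.
\end{equation}
Suppose that $V$ is Fr\'echet differentiable at $\xi$. Let $u_j$ be $\eps_j$-optimal with $\eps_j\to0$, with states $x_j$ and adjoint processes $k_j$. In \eqref{eq:upper} take $\eta$ of norm $r$ in the direction of $k_j(T)+V'(\xi)$. This gives
$$r\|k_j(T)+V'(\xi)\|\le\eps_j+o(r),$$
where $o(r)$ does not depend on $j$. Hence $k_j(T)\to-V'(\xi)$ in $\Xi$.

By strong convexity, $\Ham$ has a unique minimizer $\hat u$ over $U$. It is uniformly Lipschitz in $(x,k)$, and $\hat u(\cdot,0,0)\in L^2(\mu)$. For $v_j=\hat u(s,x_j,k_j)$ we have
$$\la\Ham_u(s,x_j,u_j,k_j),v_j-u_j\ra\le-c|v_j-u_j|^2.$$
So for $\theta\in(0,1]$,
$$-\eps_j\le J(\xi,u_j+\theta(v_j-u_j))-J(\xi,u_j)\le\big(-c\theta+\tfrac{K_1}2\theta^2\big)\|v_j-u_j\|^2.$$
Fixing a small $\theta$, we get $\|v_j-u_j\|\to0$.

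Now regard $(y_j,k_j)$ as the solution of a BSDE in $\R^{2n}$ with terminal value $(\xi,k_j(T))$. Up to an error bounded by $K|v_j-u_j|$, its generator is $(f,\Ham_y)$ evaluated at $u=\hat u(s,x,k)$. This generator is uniformly Lipschitz in $(x,k)$. By Lemma \ref{lem:bsde}, $(x_j,k_j)$ converges to the solution $(\bar x,\bar k)$ with terminal value $(\xi,-V'(\xi))$. Hence $u_j\to\bar u=\hat u(s,\bar x,\bar k)$, and the limit does not depend on the sequence. The problem is therefore well posed at $\xi$. Passing to the limit in the adjoint equation gives $\bar k=k^{\xi,\bar u}$ and \eqref{eq:ham}.

Conversely, suppose that the problem is well posed at $\xi$, with optimal control $\bar u$. Let $0\ne\eta_j\to0$ in $\Xi$, and let $u_j$ be $\|\eta_j\|^2$-optimal for $\xi+\eta_j$. By coercivity $(u_j)$ is bounded, and so it is a minimizing sequence for $\xi$. Thus $u_j\to\bar u$ and $k^{\xi,u_j}(T)\to k^{\xi,\bar u}(T)$ in $\Xi$. Moreover,
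$$V(\xi+\eta_j)\ge V(\xi)-E\la k^{\xi,u_j}(T),\eta_j\ra-\big(1+\tfrac{K_1}2\big)\|\eta_j\|^2.$$
Together with \eqref{eq:upper} for $u=\bar u$ and $\eps=0$, this proves that $V$ is Fr\'echet differentiable at $\xi$.
\end{proof}

\end{document}
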